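\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\head}[1]{\par\vspace{2mm}\noindent\textbf{#1: }}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Locally invariant manifolds and foliations along a whole\\ non-compact reference geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

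\begin{document}
\maketitle

\begin{abstract}
MacDonald has constructed locally invariant manifolds and foliations, for maps which may be singular, over any pre-compact part of a locally invariant, pseudo-hyperbolic submanifold $X$. We determine when they exist along all of $X$, assuming no uniformity at infinity. In class $C^1$ they always do, and the manifolds can be made $C^{1,a}$ for every $a<1$. In class $C^2$ they need not, even for an analytic diffeomorphism whose derivative along $X$ is constant. We identify a convexity condition on the orbits in $X$ under which they exist in class $C^k$. When the singular set has no isolated points, this condition is necessary as well as sufficient for a spectral gap to guarantee their existence.
\end{abstract}

\section{Introduction}

The invariant manifold and foliation theorems of MacDonald \cite{macdonald} start from a reference geometry $X$ which may be non-compact, but their conclusions hold over a pre-compact open subset $A\subset X$. The objects they produce are not unique, so those obtained from larger and larger $A$ need not fit together. This paper asks whether one can take $A=X$. In class $C^1$ the answer is always yes. In higher smoothness there is an obstruction which no spectral gap removes. It comes from orbits in $X$ which travel far away and then return, become trapped, or meet a point where the map is singular.

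\head{Non-compact geometries for large-step gradient descent}The theory in \cite{macdonald} is designed for the map $w\mapsto w-\eta\nabla\ell(w)$ with a large step size $\eta$. The reference geometries named there, manifolds of minimisers and the maximum margin ray of logistic regression, are typically non-compact, and along the ray the spectral gap closes at infinity. A normal form such as that of \cite{macdonaldvidal} is valid near a bounded region of minimisers, whereas the iterates drift along $X$. It is therefore natural to want a single manifold and a single foliation along the whole geometry.

Two examples, verified in Section \ref{sec:necessity}, show what can go wrong. The first is the analytic diffeomorphism
\begin{equation}\label{eq:jordan}
f(x,y,z,u,v)=\big(x+y,\;y+z,\;z,\;u/2,\;2v-2e^xu^2\big)
\end{equation}
of $\RB^5$. Along $X=\{u=v=0\}$ its derivative is constant, with eigenvalue $1$ on $\T X$ and normal eigenvalues $1/2$ and $2$. Yet no locally invariant $C^{1,1}$ hypersurface contains $X$ and is tangent there to $\{v=0\}$, however thin it is allowed to become at infinity. The second is gradient descent with $\eta=1$ on
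\begin{equation}\label{eq:loss}
\ell(x,u,v)=-x+\tfrac12(1-a(x))u^2+\tfrac32v^2+b(x)u^2v,
\end{equation}
where $a,b$ are smooth and $0\leq a\leq 1/2$. This translates the $x$-axis, with normal multipliers $a(x)$ and $-2$. If $a$ has no zeros, our results give such a hypersurface along the whole axis in every class $C^k$, whatever $b$ is. If $a$ has zeros, there may be none of class $C^2$. Thus non-invertibility, which \cite{macdonald} shows to be harmless over pre-compact sets, is an obstruction globally.

\head{Invariant manifolds}The classical theory \cite{fenichel71,hps} treats compact reference manifolds, and Bonatti and Crovisier \cite{bc} construct locally invariant manifolds along compact invariant sets. Non-compact manifolds are treated by Bates, Lu and Zeng \cite{blz}, Eldering \cite{eldering} and Chen \cite{chen}, who replace compactness by uniform control of the map and of the geometry. Those hypotheses yield conclusions which we do not seek, such as persistence and uniform size, and they exclude \eqref{eq:jordan}. For pointwise hyperbolic diffeomorphisms, stable and unstable discs have been constructed when the hyperbolicity degenerates at a controlled rate; see \cite{guozhou} and its references. We know of no earlier result which gives an invariant manifold along a whole non-compact $X$ with no control at infinity, or which identifies the obstruction to doing so.

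\head{Invariant foliations}Transverse smoothness under bunching inequalities goes back to Fenichel \cite{fenichel77}. It is extended to non-invertible maps over invariant geometries in class $C^1$ in \cite{chen}, and over pre-compact parts of locally invariant geometries in class $C^k$ in \cite{macdonald}. The last of these is the work closest to ours.

\head{Linear functional equations}The Taylor coefficients of an invariant manifold satisfy equations of the form $u-L\,(u\circ h)=b$ on $X$. Duistermaat and H\"ormander \cite[Theorem 6.4.1]{dh} proved that a vector field acts surjectively on smooth functions exactly when no complete orbit is pre-compact and the orbit segments with ends in any given compact set stay in a compact set. Belitskii and Lyubich \cite{bl} studied the corresponding question for maps, deducing solvability for all right-hand sides from solvability of the Abel equation, which excludes compact invariant sets. Our condition is modelled on that of \cite{dh}, but it allows both compact invariant sets and singular coefficients $L$.

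\head{Basic definitions and statement of results}Let $M$ be a $C^\infty$ manifold and let $k,r\geq1$ be integers.

\begin{definition}\label{def:geometry}
\begin{enumerate}
\item A \textbf{$C^r$ reference geometry} consists of an embedded $C^r$ submanifold $X\subset M$ of positive dimension; a $C^r$ diffeomorphism $g$ between open subsets of $X$, with graph closed in $X\times X$; a $C^r$ map $f$ from a neighbourhood of $\dom(g)$ in $M$ to $M$ which extends $g$; and a $C^{r-1}$ splitting $\T M_X=\T X\oplus E^-\oplus E^+$. We require that $\T_xf$ restrict to maps $\T^\pm_xf:E^\pm_x\to E^\pm_{g(x)}$, with $\T^+_xf$ invertible. The \textbf{singular set} $Z$ is the set of $x\in\dom(g)$ at which $\T^-_xf$ is not invertible.
\item A \textbf{locally invariant manifold of type $\pm$} is an embedded submanifold $N\supset X$ with $\T N_X=\T X\oplus E^\pm$ such that $f$ maps a neighbourhood of $\dom(g)$ in $N$ into $N$.
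\item A \textbf{$C^k$ locally invariant foliation of type $\pm$} is such an $N$ of class $C^k$, foliated by the fibres of a $C^k$ submersive retraction $\pi:N\to X$, with $\ker\T\pi=E^\pm$ along $X$ and $\pi\circ f=g\circ\pi$ near $\dom(g)$.
\end{enumerate}
\end{definition}

This includes the setting of \cite{macdonald}, where $f$ is defined on $M$ and $\dom(g)=X\cap f^{-1}(X)$. As in \cite{bc}, local invariance is here a property of the germ of $N$ along $X$. It follows from local invariance in the sense of \cite{macdonald}, and when $\dom(g)=X$ the two notions agree after shrinking $N$.

Fix a Riemannian metric on $M$. For $x\in\dom(g^n)$, let $\mu_1\leq\mu_2$ be the extreme singular values of $\T_xg^n$, let $\nu_1$ be the largest singular value of $\T^-_xf^n$, and let $\nu_2$ be the smallest of $\T^+_xf^n$. On a zero bundle we put $\nu_1=0$ or $\nu_2=\infty$. The ratios used in \cite{macdonald} become functions of $(x,n)$:
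\[
\rho^-_j=\frac{\max\{\mu_2,\nu_1\}^j}{\nu_2},\qquad \rho^+_j=\frac{\nu_1}{\min\{\mu_1,\nu_2\}^j},\qquad
\gamma^-_j=\frac{\nu_1\mu_2^j}{\min\{\mu_1,\nu_2\}},\qquad \gamma^+_j=\frac{\max\{\mu_2,\nu_1\}}{\nu_2\mu_1^j}.
\]
We say that a function of $(x,n)$ \emph{decays} if, as $n\to\infty$, it tends to zero uniformly on each compact $\Lambda\subset\dom(g)$ with $g(\Lambda)=\Lambda$. For the ratios above this does not depend on the metric. They are submultiplicative, so they decay if they are less than one at each point when $n=1$, and in particular under the hypotheses of \cite{macdonald}. If there is no non-empty such $\Lambda$, as on a ray along which all orbits escape, nothing is being assumed.

\begin{definition}\label{def:convex}
For the sign $-$ put $h:=g$ and $Z^-:=Z$. For the sign $+$ put $h:=g^{-1}$ and $Z^+:=g(Z)$. The \textbf{hull} $\widehat K$ of a compact set $K\subset X$ is the union of $K$ with all orbits of the following kinds which start at a point $x\in K$:
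\begin{enumerate}
\item[(a)] finite orbits $x,h(x),\dots,h^n(x)$ with $h^n(x)\in K$;
\item[(b)] infinite orbits $x,h(x),h^2(x),\dots$ which are pre-compact in $X$;
\item[(c)] finite orbits $x,h(x),\dots,h^n(x)$ with $n\geq1$ and $h^{n-1}(x)\in Z^\pm$.
\end{enumerate}
The triple $(X,g,Z)$ is \textbf{$\pm$-convex} if the hull of every compact set is pre-compact in $X$.
\end{definition}

Both convexity conditions hold if $g$ is the identity or has a proper first integral. They also hold if $g$ is an increasing, fixed point free self-map of an open ray and $Z$ is compact. A proper function $X\to[0,\infty)$ which does not increase along orbits of $g$ gives $(-)$-convexity.

\begin{theorem}[Locally invariant manifolds]\label{thm:manifolds}
Consider a $C^k$ reference geometry for which $\rho^\pm_j$ decays for $1\leq j\leq k$.
\begin{enumerate}
\item There is a $C^1$ locally invariant manifold of type $\pm$. If $k\geq2$, there is one which is $C^{1,a}$ for every $a<1$.
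\item There is one of class $C^k$ if and only if there is a $C^k$ submanifold $P\supset X$ with $\T P_X=\T X\oplus E^\pm$ which is invariant to order $k$, in the sense that for each $x\in\dom(g)$
\[
\dist(f(p),P)=o\big(\dist(p,x)^k\big)\qquad\text{as $p\to x$ in $P$.}
\]
\item If $(X,g,Z)$ is $\pm$-convex, there is one of class $C^k$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Locally invariant foliations]\label{thm:foliations}
Consider a $C^{k+1}$ reference geometry for which $\gamma^\pm_j$ decays for $0\leq j\leq k$. There is a $C^1$ locally invariant foliation of type $\pm$. If $(X,g,Z)$ is $\pm$-convex, there is one of class $C^k$.
\end{theorem}

Theorem \ref{thm:foliations} asks that $f$ be $C^{k+1}$, where \cite{macdonald} asks for $C^{k,1}$. The objects in both theorems are in general not unique and may become arbitrarily thin at infinity. Our third theorem is the converse.

\begin{theorem}[Necessity of convexity]\label{thm:necessity}
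Let $X$ and $g$ be as in Definition \ref{def:geometry} and of class $C^\infty$. Let $Z$ be a relatively closed, possibly empty subset of $\dom(g)$ without isolated points, and suppose that $(X,g,Z)$ is not $\pm$-convex. Then for any continuous $\varepsilon:\dom(g)\to(0,\infty)$ there is a $C^\infty$ reference geometry in $X\times\RB^3$ with triple $(X,g,Z)$, satisfying $\|\T^-f\|\leq\varepsilon$ and $\|(\T^+f)^{-1}\|\leq\varepsilon$, which has no $C^{1,1}$ locally invariant manifold of type $\pm$.
\end{theorem}

Small $\varepsilon$ gives all the spectral hypotheses above. So for such a triple and any $k\geq2$, \emph{the spectral hypotheses guarantee a $C^k$ manifold, or a $C^k$ foliation, along all of $X$ if and only if the triple is convex}. The H\"older range in Theorem \ref{thm:manifolds}(1) is also sharp.

There is a global counterpart of the combined result \cite[Corollary 1.4]{macdonald}.

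\begin{corollary}[Manifold and foliation together]\label{cor:both}
Consider a $C^k$ reference geometry, $k\geq2$, whose triple is convex for both signs. Suppose that $\rho^+_j$ decays for $1\leq j\leq k$ and that $\rho^+_1\|\T f^n\|^j$ decays for $1\leq j\leq k-1$. Then there are a $C^k$ locally invariant manifold $N$ of type $+$ and a $C^{k-1}$ retraction $\pi$ of a neighbourhood of $N$ in $M$ onto $N$, such that $\ker\T\pi=E^-$ along $X$ and $\pi\circ f=f\circ\pi$ near $\dom(g)$.
\end{corollary}

For example, let $\ell$ be smooth, with a manifold of minimisers whose tangent bundle is $\ker\nabla^2\ell$. Suppose that the top Hessian eigenvalue is simple at every minimiser on the edge of stability $\{\lambda_{\max}(\nabla^2\ell)=2/\eta\}$. For each $k$, the corollary applies to an open neighbourhood $X$ of this edge in the manifold of minimisers, with $g$ the identity and $E^+$ the top eigenline. One centre manifold and one stable foliation therefore serve along the entire edge, even if it is unbounded and the gap closes at infinity.

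Several parts of the method are borrowed. Generating maps are due to Chaperon \cite{chaperon}. The simultaneous treatment of both signs and the weighted derivative bounds follow \cite{macdonald}, whose weighted norm comes from \cite{hps}. We cut off the graph transform as in \cite{bc} and prove smoothness by equicontinuity as in \cite{st,macdonald}. That rates need only be checked on limit sets goes back to \cite{fenichel71}. Solving for Taylor coefficients and then removing a flat error is Sternberg's strategy \cite{sternberg}, and our exhaustions are of Mittag-Leffler type. Two points appear to be new.
\begin{enumerate}
\item A flat error can be removed along all of $X$ with no convexity and no uniformity (Proposition \ref{prop:flat}). The region already treated is enlarged by a very thin neighbourhood of a compact part of $X$. Thinness makes the correction small, and the spectral gap survives because an orbit which enters $X$ stays there.
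\item Under convexity, the equations for the Taylor coefficients are solvable for right-hand sides of arbitrary growth (Proposition \ref{prop:linear}). A cutoff transported by the dynamics divides the right-hand side between a contracting series and a series which escapes to infinity.
\end{enumerate}

\noindent\textbf{Structure of paper: }Section \ref{sec:setup} reduces all our problems to one functional equation. Section \ref{sec:manifolds} solves it and proves Theorem \ref{thm:manifolds}. Section \ref{sec:foliations} proves Theorem \ref{thm:foliations} and Corollary \ref{cor:both}. Section \ref{sec:necessity} proves Theorem \ref{thm:necessity} and treats the examples. Section \ref{sec:technical} collects three technical lemmas.

\section{Setup}\label{sec:setup}

\subsection{Notation}

Manifolds are finite-dimensional, second countable and without boundary. A sign is fixed, $h$ is as in Definition \ref{def:convex}, and $Y:=\dom(h)$. ``Near a set'' means on a neighbourhood of it. A map is \emph{$l$-flat} on a set if its derivatives of orders $0,\dots,l$ vanish there. The constants $C$ and $\lambda\in(0,1)$ may change from line to line.

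We use two standard facts \cite[Chapters 2 and 4]{hirsch}. First, $C^r$ manifolds and vector bundles have compatible $C^\infty$ structures, and continuous subbundles can be approximated by smoother ones. Second, a $C^1$ map which embeds a submanifold, and is an immersion at each of its points, is an embedding near that submanifold.

\subsection{Common framework}

\begin{definition}\label{def:system}
Let $P$ be a $C^\infty$ manifold containing $X$ as a closed $C^r$ submanifold, and let $V\subset P\times\RB^m$ be a $C^r$ subbundle. Let $W\subset P$ and $\Omega$ be open sets with $W\cap X=Y$ and $W\times\{0\}\subset\Omega\subset W\times\RB^m$. A \textbf{$C^r$ system} is a $C^r$ map $(\alpha,\beta):\Omega\to\RB^m\times P$ with $\alpha(p,w)\in V_p$, such that $\alpha(x,0)=0$ and $\beta(x,0)=h(x)$ for $x\in Y$. Its \textbf{relation} is
\[
\RC:=\{(p,\alpha(p,w),\beta(p,w),w):(p,w)\in\Omega\}.
\]
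A \textbf{solution} is a $C^1$ map $\sigma:P\to\RB^m$, vanishing on $X$, for which there is a continuous map $q$, defined near $Y$ in $P$ and equal to $h$ on $Y$, with $(p,\sigma(p),q(p),\sigma(q(p)))\in\RC$ for all $p$ near $Y$.
\end{definition}

We extend $h$ to $W$ by $h:=\beta(\cdot,0)$, and call $d:=\alpha(\cdot,0)$ the \emph{defect}. With subscripts denoting partial derivatives, put
\[
A:=\alpha_w(\cdot,0),\qquad B:=\T h,\qquad A^{(n)}(p):=A(p)A(h(p))\cdots A(h^{n-1}(p)),\qquad B^{(n)}:=\T h^n.
\]
At points of $X$, let $H$ and $H^{(n)}$ be the maps induced by $B$ and $B^{(n)}$ on $\T P/\T X$. For $\theta\in\{0,1\}$, the system has a \emph{$(k,\theta)$-gap} if
\begin{equation}\label{eq:gap}
\|A^{(n)}\|\,\|H^{(n)}\|^\theta\,\|B^{(n)}\|^j\quad\text{decays for }1-\theta\leq j\leq k.
\end{equation}
Zeroth powers are always $1$. Manifolds will correspond to $\theta=0$ and foliations to $\theta=1$. The system is \emph{regular} if $B(x)$ and $A(x):V_{h(x)}\to V_x$ are invertible for all $x\in Y\setminus Z^\pm$.

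We change coordinates as follows. Let $\tau$ be a section of $V$ vanishing on $X$, and suppose that $\tau$ is $1$-flat on $X$ or that $\beta$ does not depend on $w$. Let $\Omega_0$ be the set of $(p,w)$ such that the ball $\{p\}\times\{|\cdot|\leq|w|\}$ lies in $\Omega$ and $\|\partial_w(\tau\circ\beta)\|<1/2$ on it. This open set contains $Y\times\{0\}$ and has convex fibres, so
\[
\Psi(p,w):=\big(p,w-\tau(\beta(p,w))\big)
\]
maps it diffeomorphically onto an open set. The \emph{shear by $\tau$} is the system
\[
\alpha'(\Psi(p,w)):=\alpha(p,w)-\tau(p),\qquad\beta'(\Psi(p,w)):=\beta(p,w),
\]
restricted over $W':=\{p:(p,0)\in\Psi(\Omega_0)\}$. It has the same $h$, $A$ and $B$ on $Y$. If $(p,v,q,w)$ lies in its relation, then $(p,v+\tau(p),q,w+\tau(q))\in\RC$. Thus adding $\tau$ to a solution of the shear gives a solution of the original system.

\begin{lemma}\label{lem:system}
Consider a $C^r$ reference geometry, and a $C^r$ submanifold $P\subset M$ in which $X$ is closed, with $\T P_X=\T X\oplus E^\pm$. There is a regular $C^r$ system on $P$ with the following properties.
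\begin{enumerate}
\item For the sign $-$, along $Y$ the map $B$ is $\T f|_{\T P}$, and $A$ is the projection to $V\cong\T M/\T P$ followed by the inverse of the map induced by $\T f$ on $\T M/\T P$. For the sign $+$ the same holds with both of these maps induced by $\T f$ inverted, so that $A$ is given by $\T f$ itself.
\item The defect is $1$-flat on $Y$. It is $k$-flat if $P$ is invariant to order $k\leq r$.
\item A solution which is $1$-flat on $X$ gives a locally invariant manifold of type $\pm$ of the same smoothness, up to $C^r$.
\end{enumerate}
\end{lemma}

Such a $P$ always exists, by Lemma \ref{lem:tube}.

\begin{proof}
Give $P$ a compatible $C^\infty$ structure. Embed $M$ in $\RB^m$, with tubular retraction $\mathrm{ret}$. Let $V\subset\T M_P$ be a $C^r$ complement of $\T P$, let $\Pi_p:\RB^m\to V_p$ be the orthogonal projection, and put $\Theta(p,w):=\mathrm{ret}(p+\Pi_pw)$. For $(p,v)\in V$ and $(q,w)\in P\times\RB^m$ consider the equation
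\begin{equation}\label{eq:relation}
f(\Theta(p,v))=\Theta(q,w)\quad\text{for the sign $-$},\qquad f(\Theta(q,w))=\Theta(p,v)\quad\text{for the sign $+$}.
\end{equation}
It holds at $(p,v,q,w)=(x,0,h(x),0)$ for $x\in Y$. Its linearisation there in $(v,q)$ is invertible, because $\T f$ is invertible on $\T M/\T P$ in the first case and on $\T P$ in the second. So near these points the solution set is a $C^r$ manifold on which $(p,w)$ is a local diffeomorphism, and hence a diffeomorphism onto a neighbourhood of $Y\times\{0\}$. We define $(\alpha,\beta):=(v,q)$, and shrink the domain to meet Definition \ref{def:system}. Differentiating \eqref{eq:relation} and using the invariance of $\T P_X$ gives (1), regularity, and $\D d=0$ on $Y$.

Suppose that $P$ is invariant to order $k$, and let $p\to x\in Y$. For the sign $-$, write $f(p)=\Theta(q,w)$ with $w\in V_q$. Then $\alpha(p,w)=0$, so $|d(p)|\leq C|w|\leq C\dist(f(p),P)$. For the sign $+$ we have $f(h(p))=\Theta(p,d(p))$, so $|d(p)|\leq C\dist(f(h(p)),P)$. In both cases $d(p)=o(\dist(p,x)^k)$, which proves (2).

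For (3), the map $\iota(p):=\Theta(p,\sigma(p))$ embeds a neighbourhood of $X$ onto a submanifold $N$ tangent to $P$ along $X$. For the sign $-$ we have $f\circ\iota=\iota\circ q$ near $Y=\dom(g)$, as required. For the sign $+$ we have $f\circ\iota\circ q=\iota$ near $Y$. Then $q$ is injective, so by invariance of domain its image is a neighbourhood of $h(Y)=\dom(g)$, and $f\circ\iota$ maps this neighbourhood into $N$.
\end{proof}

\section{Locally invariant manifold theorems}\label{sec:manifolds}

We first solve systems whose defect is flat. Up to the end of Proposition \ref{prop:correction}, $P$ is an open subset of a Euclidean space and $V=P\times\RB^m$. Put $\delta:=\dist(\cdot,X)$ and $\omega:=\delta^\theta$. On the domain of $h^n$ in $P$ define
\[
\kappa_n(p):=\begin{cases}\delta(h^n(p))/\delta(p)&\text{if }p\notin X,\\ \|H^{(n)}(p)\|&\text{if }p\in X,\end{cases}
\qquad G_n:=\|A^{(n)}\|\max\Big\{\kappa_n,\ \max_{1\leq j\leq k}\kappa_n^\theta\|B^{(n)}\|^j\Big\}.
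\]
Expanding $h^n$ to first order at a nearest point of $X$ shows that $\kappa_n$ is upper semicontinuous. Hence so is $G_n$. Moreover $G_{n+n'}\leq G_n\cdot(G_{n'}\circ h^n)$.

For compact $Q\subset W$, let $Q^{(n)}$ be the compact set of $p$ with $p,\dots,h^{n-1}(p)\in Q$. We call $Q$ \emph{good} if $G_n\leq C\lambda^n$ on $Q^{(n)}$ for all $n$. By submultiplicativity it suffices that $G_n\leq1/2$ on $Q^{(n)}$ for one $n$. An \emph{$\eta_0$-chain} in a set $S$ consists of points $p_0,\dots,p_n$ and matrices $A_i,B_i$ such that, for $i<n$,
\[
p_i\in S,\qquad|p_{i+1}-h(p_i)|\leq\eta_0\delta(p_i),\qquad\|A_i-A(p_i)\|\leq\eta_0,\qquad\|B_i-B(p_i)\|\leq\eta_0.
\]

\begin{lemma}\label{lem:good}
Suppose that the system has a $(k,\theta)$-gap, and let $Q$ be good.
\begin{enumerate}
\item $Q\cup K$ is good for every compact $K\subset Y$.
\item There are a good compact neighbourhood $S\subset W$ of $Q$ and constants $\eta_0>0$, $C$, $\lambda$ such that every $\eta_0$-chain in $S$ satisfies, for $1\leq j\leq k$,
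\begin{align}
\|A_0\cdots A_{n-1}\|\,\delta(p_n)&\leq C\lambda^n\delta(p_0),\label{eq:chain0}\\
\|A_0\cdots A_{n-1}\|\,\|B_{n-1}\cdots B_0\|^j\,\omega(p_n)&\leq C\lambda^n\omega(p_0).\label{eq:chainj}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $X$ we have $\kappa_n\leq\|B^{(n)}\|$, so $G_n$ decays by \eqref{eq:gap}. By Lemma \ref{lem:uniformity}, $K':=K\cup(Q\cap X)$ is good. Since $h(Y)\subset X$, an orbit segment in $Q\cup K$ is a segment in $Q\setminus X$ followed by a segment in $K'$. Multiply the two estimates.

(2) Choose $n$ with $G_n<1/2$ on $Q^{(n)}$. By semicontinuity and compactness, the same holds on $S_1^{(n)}$ for some compact neighbourhood $S_1\subset W$ of $Q$. Let $S$ be a compact neighbourhood of $Q$ in the interior of $S_1$. On $S_1$ the map $h$ is Lipschitz and $\delta\circ h\leq C\delta$. For a chain of this fixed length $n$ and small $\eta_0$, induction on $i$ gives $|p_i-h^i(p_0)|\leq C\eta_0\delta(p_0)$ and $p_0\in S_1^{(n)}$. Thus $\delta(p_n)\leq(\kappa_n(p_0)+C\eta_0)\delta(p_0)$, and the two matrix products are uniformly close to $A^{(n)}(p_0)$ and $B^{(n)}(p_0)$. For small $\eta_0$, both inequalities therefore hold at length $n$ with $3/4$ in place of $C\lambda^n$. A general chain is cut into blocks of length $n$ and one shorter block.
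\end{proof}

Let $(k,l,\theta)$ be one of $(k,k,0)$, $(k,k,1)$ and $(2,1,0)$. We call a $C^k$ system \emph{admissible} if it has a $(k,\theta)$-gap, its defect is $l$-flat on $Y$, and, when $\theta=1$,
\begin{equation}\label{eq:weighted}
\partial_p^k\alpha(p,w)=O(\delta(p)+|w|)\quad\text{locally uniformly on }\Omega.
\end{equation}
The same bound then holds for $\partial_p^j\alpha$ with $j<k$, since these maps are $C^1$ and vanish on $Y\times\{0\}$.

\begin{proposition}[Correction over a good set]\label{prop:correction}
Consider an admissible system and a good set $Q$ such that $d$ vanishes near $Q\setminus X$. Let $S$ be as in Lemma \ref{lem:good}. For each small $\epsilon>0$ there is a compactly supported $C^k$ map $\tau$, $l$-flat on $X$, such that the shear by $\tau$ is admissible, has $S$ as a good set, and has zero defect near $Q$. As $\epsilon\to0$, the map $\tau$ stays bounded in $C^k$ and tends to zero in $C^l$, and the map $h'$ of the shear tends to $h$ uniformly on $S$.
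\end{proposition}

\begin{proof}
Call a family of functions \emph{controlled} if it is bounded by $C\omega$, and \emph{negligible} if it is controlled and tends to zero uniformly as $\epsilon\to0$. Constants and limits are required to be uniform in the iteration index $i$ below, and constants are independent of $\epsilon$.

\head{The graph transform}Choose a smooth $\chi$ with values in $[0,1]$, supported in the interior of $S$ and equal to $1$ near $Q$. Mollifying the indicator of $\{\delta<\epsilon/2\}$ at scale $\epsilon/4$ gives a function $\zeta$ which equals $1$ near $X$, vanishes where $\delta\geq\epsilon$, and satisfies $|\D^j\zeta|\leq C\epsilon^{-j}$. Put
\[
e:=\chi\zeta d,\qquad\tilde\alpha(p,w):=\chi(p)\big(\alpha(p,w)-\alpha(p,0)\big).
\]
On $S$, Taylor's formula at a nearest point of $X$ gives $\D^jd=o(\delta^{l-j})$ for $j\leq l$ and $\D^jd=O(\delta^{k+\theta-j})$ for $j\leq k$. By the Leibniz rule, $\sup|e|/\delta\to0$, and $\D^je$ is controlled for $j\leq k$ and negligible for $j\leq l$.

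Fix $R>0$ with $S\times\{|w|\leq R\}\subset\Omega$, and let $t>0$ be small. Start from $\tau_0=0$. Suppose that $\tau_i$ is $C^k$, supported in $\supp\chi$ and $l$-flat on $X$, with $\|\D\tau_i\|_\infty\leq t$. Then $|\tau_i|\leq t\delta$. For $p\in S$, the map $w\mapsto\tau_i(\beta(p,w))$ is a contraction of the $R$-ball into its interior. Its fixed point $w_i(p)$ is $C^k$ in $p$ and satisfies $|w_i|\leq Ct\delta$. Put
\[
q_i(p):=\beta(p,w_i(p)),\qquad\tau_{i+1}(p):=\tilde\alpha(p,w_i(p))+e(p),
\]
and extend $\tau_{i+1}$ by zero. The maps $w_i,q_i$ are uniformly Lipschitz on $S$.

Write $T:=\D\tau_i(q_i(p))$, and evaluate derivatives of $\alpha,\tilde\alpha,\beta$ at $(p,w_i(p))$. Differentiating $w_i=\tau_i\circ q_i$ gives $\tilde B:=\D q_i=(I-\beta_wT)^{-1}\beta_p$ and, for $0\leq j\leq k$,
\begin{equation}\label{eq:recursion}
\D^j\tau_{i+1}(p)=\chi(p)\,\tilde A_j\,\D^j\tau_i(q_i(p))\,\tilde B^{\otimes j}+\CC^j_i(p),
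\end{equation}
where
\[
\tilde A_0=\int_0^1\alpha_w(p,sw_i)\,ds,\qquad\tilde A_1=\alpha_w,\qquad\tilde A_j=\alpha_w(I-T\beta_w)^{-1}\quad(j\geq2),
\]
\[
\CC^0_i=e,\qquad\CC^j_i=\D^je+\partial_p^j\tilde\alpha+\mathcal P^j_i\quad(j\geq1).
\]
Here $\mathcal P^1_i=0$. For $j\geq2$, $\mathcal P^j_i$ is a polynomial without constant term in $\D\tau_i(q_i),\dots,\D^{j-1}\tau_i(q_i)$, whose coefficients are polynomials in $(I-T\beta_w)^{-1}$ and the derivatives of $\tilde\alpha,\beta$ of order at most $j$. At $p\in S\cap X$ we have $w_i=0$ and $q_i\in X$, so \eqref{eq:recursion} shows that $\tau_{i+1}$ is $l$-flat on $X$.

We fix $t$, independently of $\epsilon$, so small that $|q_i-h|\leq\eta_0\delta$ and that all matrices denoted $\tilde A$ or $\tilde B$ in this proof, with or without subscripts, are within $\eta_0$ of $A(p)$ or $B(p)$.

\head{Derivative estimates}Iterate \eqref{eq:recursion} along $p_0=p$, $p_{n+1}=q_{i-n}(p_n)$, stopping on leaving $S$ or on reaching $\tau_0$. This produces an $\eta_0$-chain and the bound
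\begin{equation}\label{eq:sum}
|\D^j\tau_{i+1}(p)|\leq\sum_n\|A_0\cdots A_{n-1}\|\,\|B_{n-1}\cdots B_0\|^j\,|\CC^j_{i-n}(p_n)|.
\end{equation}
For $j=0$, \eqref{eq:chain0} gives $\sup|\tau_{i+1}|/\delta\to0$, and hence also $\sup|w_i|/\delta\to0$. Since $\partial_p^j\tilde\alpha(p,0)=0$, it follows that $\partial_p^j\tilde\alpha(p,w_i)$ is negligible for $j\leq k$; when $\theta=1$ this uses \eqref{eq:weighted}.

Let $j\geq1$. If $\CC^j$ is controlled, then by \eqref{eq:chainj} the $n$th term of \eqref{eq:sum} is at most $C\lambda^n\omega(p)$, so $\D^j\tau_{i+1}$ is controlled. If $\CC^j$ is negligible, then in addition each fixed term tends to zero uniformly, so $\D^j\tau_{i+1}$ is negligible.

Now $\CC^1$ is negligible. Hence $\|\D\tau_{i+1}\|_\infty\leq t$ for all $\epsilon$ below a threshold independent of $i$, and the iteration continues indefinitely. Since $\omega\circ q_i\leq C\omega$, induction on $j$ shows that $\D^j\tau_i$ is controlled for $j\leq k$ and negligible for $j\leq l$.

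\head{Convergence}Fix $\epsilon$. We have $w_i-w_{i-1}=(\tau_i-\tau_{i-1})(q_i)+U(w_i-w_{i-1})$ for a matrix $U$ with $\|U\|\leq Ct$. Therefore $\tau_{i+1}-\tau_i=\chi\tilde A\,(\tau_i-\tau_{i-1})\circ q_i$, where $\tilde A$ is an average of $\alpha_w$ multiplied by $(I-U)^{-1}$. By \eqref{eq:chain0}, $|\tau_{i+1}-\tau_i|\leq C\lambda^i\delta$, so $\tau_i$ converges uniformly to a map $\tau$.

To obtain convergence in $C^k$ we show that the $\D^k\tau_i$ are equicontinuous. Put $\Delta_i(p,p'):=\D^k\tau_i(p)-\D^k\tau_i(p')$. For nearby points this vanishes unless both lie in $S$. When they do, we claim that
\begin{equation}\label{eq:modulus}
\Delta_{i+1}(p,p')=\chi(p)\,\tilde A\,\Delta_i(q_i(p),q_i(p'))\,\tilde B^{\otimes k}+o(1)
\end{equation}
as $|p-p'|\to0$, uniformly in $i$ and $p$. For $k\geq2$ this follows from \eqref{eq:recursion}, because $\tilde A_k$, $\tilde B$ and $\CC^k_i$ involve only derivatives of $\tau_i$ of order less than $k$ and so are equicontinuous. For $k=1$ we have $\D\tau_{i+1}=\chi\alpha_wT(I-\beta_wT)^{-1}\beta_p+\CC^1_i$, where everything except $T$ is equicontinuous, and we use
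\[
T(I-\beta_wT)^{-1}-T'(I-\beta_wT')^{-1}=(I-T\beta_w)^{-1}(T-T')(I-\beta_wT')^{-1}.
\]
Iterate \eqref{eq:modulus} a fixed number $n$ of times, or until the difference vanishes. The last difference is at most $C(\omega(p_n)+\omega(p_n'))=2C\omega(p_n)+o(1)$. Thus \eqref{eq:chainj} gives $|\Delta_i(p,p')|\leq C\lambda^n+o(1)$. As $n$ is arbitrary, this is equicontinuity. By the Arzel\`a--Ascoli theorem $\tau_i\to\tau$ in $C^k$, and $\tau$ inherits the flatness and the estimates above.

\head{The sheared system}Let $w,q$ be the limits of $w_i,q_i$. Then $w=\tau\circ q$ and $\tau=\tilde\alpha(\cdot,w)+e$ on $S$. Since $t$ is small, $S\times\{|w|\leq R\}\subset\Omega_0$. So $S\subset W'$, and on $S$ the shear has
\[
h'=q,\qquad B'=\D q,\qquad A'=\alpha_w(I-\D\tau(q)\beta_w)^{-1},\qquad d'=\alpha(\cdot,w)-\tau.
\]
Near $Q$ we have $\chi=1$ and $\zeta d=d$, so $d'=0$. Also $h'\to h$ uniformly. Orbits of the shear in $S$ are $\eta_0$-chains, so \eqref{eq:chain0} and \eqref{eq:chainj} give $G_n'\leq C\lambda^n$ at starting points off $X$. On $X$ we have $G'_n=G_n$. Thus $S$ is good for the shear.

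The gap is unchanged, and $d'$ is $l$-flat on $Y$ because $d$ and $\tau$ are. Finally let $\theta=1$. We have $\alpha'(p,w')=\alpha(p,w)-\tau(p)$, where $w=w'+\tau(\beta(p,w))$. Both $|w|$ and $\delta(\beta(p,w))$ are $O(\delta(p)+|w'|)$. For $1\leq j\leq k$, each term of $\partial_p^jw$ contains a derivative of $\tau$ at $\beta(p,w)$, and these derivatives are bounded by $C\delta$. So $\partial_p^jw=O(\delta(p)+|w'|)$, and the chain rule gives \eqref{eq:weighted} for $\alpha'$.
\end{proof}

We now return to general $P$ and $V$, and exhaust $Y$.

\begin{proposition}[Removal of a flat defect]\label{prop:flat}
A $C^{k+\theta}$ system with a $(k,\theta)$-gap, whose defect is $k$-flat on $Y$, has a $C^k$ solution which is $k$-flat on $X$. A $C^2$ system with a $(2,0)$-gap, whose defect is $1$-flat on $Y$, has a solution which is $1$-flat on $X$ and $C^{1,a}$ for every $a<1$.
\end{proposition}

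\begin{proof}
Embed $P$ as a closed submanifold of a Euclidean space, and extend $\alpha,\beta$ by composing the variable $p$ with a tubular retraction. This preserves the gap and the flatness, and a solution of the extended system restricts to a solution on $P$. Solutions do not depend on $V$. So we may assume that $P$ is open, that $V=P\times\RB^m$, and that the system $\Sigma_0$ is admissible. Indeed, when $\theta=1$ the map $\partial_p^k\alpha$ is $C^1$ and vanishes on $Y\times\{0\}$, which gives \eqref{eq:weighted}.

Let $K_1,K_2,\dots$ be compact sets with union $Y$, and put $Q_0:=\emptyset$. Suppose given an admissible system $\Sigma_i$ and a good set $Q_i$ near which its defect vanishes. By Lemma \ref{lem:good}(1), Proposition \ref{prop:correction} applies to $Q=Q_i\cup K_{i+1}$. It gives a map $\tau^{i+1}$, and we let $\Sigma_{i+1}$ be the shear of $\Sigma_i$ by this map. \emph{After} choosing $\epsilon$ as described below, we take for $Q_{i+1}\subset S$ a compact neighbourhood of $Q$ near which the new defect vanishes. It is good for $\Sigma_{i+1}$.

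Put $\sigma_i:=\tau^1+\dots+\tau^i$, and let $h_i$ be the map $h$ of $\Sigma_i$. For $p\in Q_i$ the point $(p,0,h_i(p),0)$ lies in the relation of $\Sigma_i$. Hence
\[
J_i(p):=\big(p,\sigma_i(p),h_i(p),\sigma_i(h_i(p))\big)
\]
lies in the relation $\RC$ of $\Sigma_0$. Since $\RC$ is locally compact, we can choose $1=r_0\geq r_1\geq\dots>0$ successively so that the points of $\RC$ at distance at most $r_i$ from $J_i(Q_i)$ form a compact set. In constructing $\tau^{i+1}$ we take $\epsilon$ so small that
\[
\|\tau^{i+1}\|\leq2^{-i},\qquad\sup_{Q_i}|J_{i+1}-J_i|\leq2^{-i-1}r_i.
\]
For the first assertion the norm is that of $C^k$. For the second it is that of $C^{1,1-1/(i+2)}$, which is small by interpolation between $C^1$ and $C^2$.

Then $\sigma_i$ converges to a map $\sigma$ with the stated smoothness and flatness. On each $Q_i$ the later maps $J_{i'}$ converge uniformly and take values in a fixed compact subset of $\RC$. So $q:=\lim h_i$ is continuous on the open neighbourhood $\bigcup_iQ_i$ of $Y$, equals $h$ on $Y$, and exhibits $\sigma$ as a solution.
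\end{proof}

It remains to make the defect flat. This is a linear problem on $X$, and it is the only place where convexity is used. In the next proposition $h$ is the original map $Y\to X$, of class $C^r$.

\begin{proposition}[The linear equation]\label{prop:linear}
Suppose that $(X,g,Z)$ is $\pm$-convex. Let $0\leq s<r$, let $\EC\to X$ be a $C^s$ vector bundle, and let $L(x):\EC_{h(x)}\to\EC_x$ be linear maps, $C^s$ in $x\in Y$ and invertible for $x\notin Z^\pm$. Put $L^{(n)}(x):=L(x)\cdots L(h^{n-1}(x))$, and suppose that $\|L^{(n)}\|\,\|\T h^n\|^j$ decays for $0\leq j\leq s$. Then for every $C^s$ section $b$ over $Y$ there is a $C^s$ section $u$ over $X$ with
\begin{equation}\label{eq:linear}
u(x)-L(x)\,u(h(x))=b(x)\qquad\text{for all }x\in Y.
\end{equation}
\end{proposition}

\begin{proof}
For compact $K\subset X$, let $K^\#$ be the set of $x\in Y$ such that $x$ and $h(x)$ both lie in the closure of $\widehat K$ in $X$. It is compact, by convexity and because $h$ has closed graph.

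We also note that $h^n(K)$, meaning the image of the part of $K$ on which $h^n$ is defined, is closed in $X$ for every $n\in\mathbb Z$. Indeed, if $x_i\in K$ and $h^n(x_i)$ converges in $X$, then the orbit segments joining these points have ends in a compact set. They therefore lie in a compact set, and a subsequence converges to an orbit segment. Consequently, transporting a compactly supported $C^s$ function or section by $h^n$ and extending by zero gives a $C^s$ function or section on $X$. We use such extensions throughout, and write $\LC^nb:=L^{(n)}\,(b\circ h^n)$ for $n\geq0$. Until the last step, $b$ has compact support in $Y$.

\head{The contracting series}Fix a compact $K\subset X$ and a $C^s$ function $\psi:X\to[0,1]$. We claim that
\begin{equation}\label{eq:decay}
\Big\|\prod_{i=0}^n(\psi_i\circ h^i)\cdot\LC^nb\Big\|_{C^s(K)}\leq C\lambda^n\qquad\text{whenever each }\psi_i\in\{1,\psi\}.
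\end{equation}
The $s$-jet of this section at $x\in K$ vanishes unless $h^n(x)\in\supp b$. In that case $x,\dots,h^{n-1}(x)$ lie in the compact set $(K\cup\supp b)^\#$. On this set, the $s$-jet of $\psi_iL\,(u\circ h)$ at $x$ is a bounded, block triangular, linear function of the $s$-jet of $u$ at $h(x)$. The diagonal blocks are $U\mapsto\psi_iL\,U\,(\T h)^{\otimes j}$ for $0\leq j\leq s$, and their products along orbits are exponentially small by Lemma \ref{lem:uniformity}. An $n$-fold product of the triangular maps is a sum of $O(n^s)$ terms, each with at most $s$ off-diagonal factors. This proves \eqref{eq:decay}. In particular $\sum_{n\geq0}\LC^nb$ converges locally in $C^s$ and solves \eqref{eq:linear}.

\head{The escaping series}Suppose that no forward $h$-orbit starting in $\supp b$ meets $Z^\pm$ or is infinite and pre-compact. For $n\geq1$ define $\LC^{-n}b$ to be $L^{(n)}(x)^{-1}b(x)$ at $h^n(x)$, for $x\in\supp b$, and zero elsewhere. This is a $C^s$ section supported in $h^n(\supp b)$. Only finitely many of these supports meet a given compact set. Otherwise convexity would give arbitrarily long orbit segments from $\supp b$ inside one compact subset of $Y$, and in the limit an infinite pre-compact orbit. So $-\sum_{n\geq1}\LC^{-n}b$ is a locally finite sum, and by telescoping it solves \eqref{eq:linear}.

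\head{Solutions which are small on a compact set}Given a compact $K\subset X$, choose a $C^r$ function $\phi:X\to[0,1]$ equal to $1$ near $K$, with compact support $K'$. We claim that if $\supp b$ misses $(K')^\#$, then \eqref{eq:linear} has solutions of arbitrarily small $C^s(K)$ norm. For a large integer $n_0$ write $b=b'+b''$, where
\[
b':=b\prod_{i=0}^{n_0}(1-\phi\circ h^{-i}).
\]
Each point of $\supp b''$ lies on an orbit starting in $K'$, but not in $(K')^\#$. By the definition of the hull, its forward orbit does not return to $K'$, does not meet $Z^\pm$, and is not infinite and pre-compact. So the escaping series solves the equation for $b''$ and vanishes on $K'$.

For $b'$ we use the contracting series. If $n\leq n_0$, then $\LC^nb'$ contains the factor $1-\phi$ and vanishes near $K$. If $n>n_0$, then
\[
\LC^nb'=\prod_{i=n-n_0}^n\big((1-\phi)\circ h^i\big)\cdot\LC^nb.
\]
By \eqref{eq:decay} the series has $C^s(K)$ norm at most $C\lambda^{n_0}$, with $C$ independent of $n_0$. This proves the claim.

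\head{General right-hand sides}Write $b=\sum_ib_i$, with supports compact and locally finite in $Y$. Let $\emptyset=K_0\subset K_1\subset\cdots$ be compact sets whose interiors cover $X$, with $K_j'$ as above and $K_0'=\emptyset$. Let $j(i)$ be the largest $j\leq i$ such that $\supp b_i$ misses $(K_j')^\#$. Then $j(i)\to\infty$. Choose a solution $u_i$ for $b_i$ with $C^s(K_{j(i)})$ norm at most $2^{-i}$. The sum $\sum_iu_i$ converges locally in $C^s$ and solves \eqref{eq:linear}.
\end{proof}

\begin{proposition}\label{prop:convex}
Suppose that $(X,g,Z)$ is $\pm$-convex, and consider a regular $C^{k+\theta}$ system with a $(k,\theta)$-gap. If its defect is $1$-flat on $Y$, it has a $C^k$ solution which is $1$-flat on $X$. If instead $\beta$ does not depend on $w$, it has a $C^k$ solution.
\end{proposition}

\begin{proof}
Put $r:=k+\theta$. By Proposition \ref{prop:flat}, it suffices to make the defect $k$-flat by finitely many $C^r$ shears. Suppose that $d$ is $(i-1)$-flat on $Y$, where $i\leq k$; we start from $i=2$ in the first case and from $i=1$ in the second. Then $b:=\D^id|_Y$ is a $C^{r-i}$ section of $\EC:=\mathrm{Sym}^i(\T P/\T X)^*\otimes V$. Define $L(x)U:=A(x)\,U\,H(x)^{\otimes i}$. By regularity this is invertible off $Z^\pm$. For $0\leq j\leq r-i$,
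\[
\|L^{(n)}\|\,\|\T h^n|_{\T X}\|^j\leq\|A^{(n)}\|\,\|H^{(n)}\|^\theta\,\|B^{(n)}\|^{i+j-\theta},
\]
which decays by \eqref{eq:gap}. Proposition \ref{prop:linear} gives a $C^{r-i}$ solution $u$ of \eqref{eq:linear}. Lemma \ref{lem:jet} gives a $C^r$ section $\tau$ of $V$ which is $(i-1)$-flat on $X$, with $\D^i\tau=u$ there. The shear by $\tau$ has defect
\[
d'=d+A\,(\tau\circ h)-\tau+o\big(\dist(\cdot,X)^i\big)
\]
locally along $Y$. Its $i$th derivative on $Y$ is $b+L\,(u\circ h)-u=0$, so it is $i$-flat. The shear is regular and has the same gap, and we continue.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifolds}]
Take $P$ from Lemma \ref{lem:tube} and the system of Lemma \ref{lem:system}. On a compact invariant set the angles of the splitting are bounded below. By Lemma \ref{lem:system}(1), $\|A^{(n)}\|\,\|B^{(n)}\|^j$ is therefore at most a constant times the value of $\rho_j^\pm$ on the same orbit segment. So the system has a $(k,0)$-gap.

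Its defect is $1$-flat, so part (1) follows from Proposition \ref{prop:flat}, and part (3) from Proposition \ref{prop:convex}, in each case through Lemma \ref{lem:system}(3). For part (2), a locally invariant manifold is invariant to every order. Conversely, use the given $P$, shrunk so that $X$ is closed in it. The defect is then $k$-flat, and Proposition \ref{prop:flat} applies.
\end{proof}

\section{Locally invariant foliation theorems}\label{sec:foliations}

As in \cite{hps,macdonald}, we treat a foliation as a family of leaves indexed by their base points, that is, as a submanifold of $X\times M$.

\begin{proof}[Proof of Theorem \ref{thm:foliations}]
Give $X$ a compatible $C^\infty$ structure, and consider $g\times f$ on $X\times M$. The diagonal copy of $X$ is a $C^{k+1}$ reference geometry for this map, with
\[
\widetilde E^\pm:=0\oplus E^\pm,\qquad\widetilde E^\mp:=0\oplus(\T X\oplus E^\mp).
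\]
Its triple is again $(X,g,Z)$. Apply Lemmas \ref{lem:tube} and \ref{lem:system} to it. Up to constants on each compact invariant set, the resulting system has the following norms.
\[
\begin{array}{c|ccc}
\text{sign}&\|A^{(n)}\|&\|H^{(n)}\|&\|B^{(n)}\|\\ \hline
-&\min\{\mu_1,\nu_2\}^{-1}&\nu_1&\max\{\mu_2,\nu_1\}\\
+&\max\{\mu_2,\nu_1\}&\nu_2^{-1}&\min\{\mu_1,\nu_2\}^{-1}
\end{array}
\]
Since $\gamma_0^\pm$ decays, for large $n$ the last column is $\mu_2$ or $\mu_1^{-1}$ respectively. Thus $\|A^{(n)}\|\,\|H^{(n)}\|\,\|B^{(n)}\|^j\leq C\gamma_j^\pm$, and the system has a $(k,1)$-gap. Its defect is $1$-flat, so Proposition \ref{prop:flat} gives a $C^1$ solution. Under convexity, Proposition \ref{prop:convex} gives a $C^k$ solution.

In either case we obtain a locally invariant manifold $\widetilde N\subset X\times M$ of type $\pm$. The projection $\mathrm{pr}_2:\widetilde N\to M$ embeds the diagonal and is an immersion along it. After shrinking, it is a diffeomorphism onto a submanifold $N\supset X$ with $\T N_X=\T X\oplus E^\pm$. Put $\pi:=\mathrm{pr}_1\circ\mathrm{pr}_2^{-1}$. This is a retraction onto $X$ with $\ker\T\pi=E^\pm$ along $X$, and is a submersion after shrinking again. For $z\in N$ near $\dom(g)$, invariance gives $(g(\pi(z)),f(z))\in\widetilde N$. This says that $f(z)\in N$ and $\pi(f(z))=g(\pi(z))$.
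\end{proof}

For the corollary we cannot take $N$ as a new reference geometry, since it need not be convex. We solve one more system along $X$ instead.

\begin{proof}[Proof of Corollary \ref{cor:both}]
Take $N$ from Theorem \ref{thm:manifolds}(3), shrunk so that $X$ is closed in it. Near $\dom(g)$, the map $f$ restricts to a $C^k$ diffeomorphism $f_N$ between open subsets of $N$. Extend $E^-$ to a $C^{k-1}$ complement of $\T N$ by a partition of unity. Lemma \ref{lem:tube} identifies an open neighbourhood $P$ of $N$ in $M$ with a neighbourhood of the zero section of a $C^k$ bundle $\EC\to N$. Write $\pi_0:P\to N$ for the projection and $y(p)\in\EC_{\pi_0(p)}$ for the fibre coordinate. Along $X$ we identify $\EC$ with $E^-=\ker\T\pi_0$.

Let $\exp$ be the exponential map of a smooth metric for a compatible $C^\infty$ structure on $N$. For $p$ near $\dom(g)$ and small $\xi\in\T_{\pi_0(f(p))}N$, put
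\[
\Phi(p,\xi):=\exp_{\pi_0(p)}^{-1}\circ f_N^{-1}\circ\exp_{\pi_0(f(p))}(\xi).
\]
Both $\Phi(p,0)$ and $y(f(p))$ vanish for $p\in N$. Hadamard's lemma and a partition of unity give $C^{k-1}$ families of linear maps with
\[
\Phi(p,\xi)=\Phi_1(p)\,y(p)+\Phi_2(p,\xi)\,\xi,\qquad y(f(p))=\Phi_3(p)\,y(p).
\]
At $x\in\dom(g)$, the invariance of $E^-$ gives $\Phi_1(x)=0$ and $\Phi_3(x)=\T^-_xf$, while $\Phi_2(x,0)=(\T_xf_N)^{-1}$.

Embed $V:=\pi_0^*\mathrm{Hom}(\EC,\T N)$ in a trivial bundle, with fibrewise projections $\Pi_p$. Writing $\bar w:=\Pi_{f(p)}w$, define
\[
\beta(p,w):=f(p),\qquad\alpha(p,w):=\Phi_1(p)+\Phi_2\big(p,\bar w\,y(f(p))\big)\,\bar w\,\Phi_3(p).
\]
This is a $C^{k-1}$ system for the sign $-$. Along $\dom(g)$ it has $B=\T f$ and $Aw=(\T f_N)^{-1}\,\bar w\,\T^-f$. So it is regular, and $\|A^{(n)}\|\leq C\rho_1^+$ on compact invariant sets. By hypothesis it has a $(k-1,0)$-gap. Proposition \ref{prop:convex} gives a $C^{k-1}$ solution $\sigma$, and we put
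\[
\pi(p):=\exp_{\pi_0(p)}\big((\Pi_p\sigma(p))\,y(p)\big).
\]
This is a retraction onto $N$, and $\T\pi=\T\pi_0$ along $X$ because $\sigma$ vanishes there. Applying the identity $\sigma(p)=\alpha(p,\sigma(f(p)))$ to the vector $y(p)$ gives $\pi=f_N^{-1}\circ\pi\circ f$ near $\dom(g)$.
\end{proof}

\section{Non-existence theorems}\label{sec:necessity}

The counterexamples reduce to the scalar equation
\begin{equation}\label{eq:scalar}
s=b+c\,(s\circ h)\quad\text{on }Y,
\end{equation}
for a function $s$ on $X$. With $c^{(n)}:=\prod_{i<n}c\circ h^i$, it implies
\begin{equation}\label{eq:telescope}
s(x)-c^{(n)}(x)\,s(h^n(x))=\sum_{i<n}c^{(i)}(x)\,b(h^i(x)).
\end{equation}

\begin{proposition}\label{prop:unsolvable}
Let $(X,g,Z)$ be as in Theorem \ref{thm:necessity}. There is a set $Z_0\subset Z^\pm$, closed in $Y$, with the following property. For each smooth $c:Y\to[0,1/2]$ with zero set $Z_0$, there is a smooth $b\geq0$ for which \eqref{eq:scalar} has no locally bounded solution.
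\end{proposition}

\begin{proof}
Some hull $\widehat K$ is not pre-compact. So there are orbits of a single kind (a), (b) or (c), starting at $x_i\in K$, which contain points $h^{n_i+1}(x_i)$ leaving every compact subset of $X$. The points $y_i:=h^{n_i}(x_i)$ then leave every compact subset of $Y$. For kinds (a) and (b), put $Z_0:=\emptyset$.

For kind (c), let $z_i\in Z^\pm$ be the penultimate point of the $i$th orbit. If a subsequence of the $z_i$ stays in a compact subset of $Y$, we add the image of that set under $h$ to $K$ and are in case (a). Otherwise we may take $y_i=z_i$. Every non-empty relatively open subset of $Z^\pm$ is uncountable, since $Z^\pm$ is locally compact and has no isolated points. We can therefore move the $y_i$ slightly within $Z^\pm$ so that they lie on different orbits and still leave every compact subset of $Y$. The points $x_i=h^{-n_i}(y_i)$ can be kept in a compact neighbourhood of $K$, which we rename $K$. Take each $n_i$ minimal and put $Z_0:=\{y_i\}$.

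In all cases $c^{(n_i)}(x_i)>0$. Choose a smooth $b\geq0$ with $c^{(n_i)}(x_i)\,b(y_i)\geq i$ for all $i$. The right side of \eqref{eq:telescope} at $x_i$ is then at least $i$ whenever $n>n_i$. Suppose that $s$ is a locally bounded solution. In case (a), take $n$ to be the length of the orbit. In case (b), let $n\to\infty$, noting that $s$ is bounded on the orbit. In case (c), take $n=n_i+1$, so that $c^{(n)}(x_i)=0$. Each choice gives $2\sup_K|s|\geq i$ for all $i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessity}]
Choose smooth functions $a_0,a,\nu$ on $\dom(g)$ with $0\leq a_0,a\leq\min\{1,\varepsilon\}$ and $\nu\geq\max\{2,1/\varepsilon\}$. We require that $a_0$ have zero set $Z$, and that $a$ have zero set $Z_0$ for the sign $-$ and $h(Z_0)$ for the sign $+$. Put $c:=a^2/\nu$ or $c:=(a/\nu^2)\circ h$ respectively, and take $b$ from Proposition \ref{prop:unsolvable}. On $\dom(g)\times\RB^3$ define
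\[
f(x,t,u,v):=\begin{cases}\big(g(x),\;a_0(x)t,\;a(x)u,\;\nu(x)(v-b(x)u^2)\big)&\text{for the sign $-$},\\[1mm]
\big(g(x),\;a_0(x)t,\;a(x)u+b(g(x))\nu(x)^2v^2,\;\nu(x)v\big)&\text{for the sign $+$}.\end{cases}
\]
Let $E^-$ be the $(t,u)$-plane and $E^+$ the $v$-axis. This reference geometry has singular set $Z$ and satisfies the stated bounds.

Near $X$, a $C^{1,1}$ locally invariant manifold of type $-$ is a graph $v=\sigma(x,t,u)$, with $\sigma$ $1$-flat on $X$. Hence $s(x):=\limsup_{u\to0}\sigma(x,0,u)/u^2$ is locally bounded. Invariance gives
\[
\sigma(g(x),0,a(x)u)=\nu(x)\big(\sigma(x,0,u)-b(x)u^2\big)
\]
for small $u$, so $s$ solves \eqref{eq:scalar}. On a manifold of type $+$, the coordinate $u$ is a function $\sigma(x,v)$, and invariance gives
\[
\sigma(g(x),\nu(x)v)=a(x)\sigma(x,v)+b(g(x))\nu(x)^2v^2.
\]
Now $s(x):=\limsup_{v\to0}\sigma(x,v)/v^2$ is locally bounded and solves \eqref{eq:scalar}. Both cases contradict the choice of $b$.
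\end{proof}

\head{The examples}For \eqref{eq:jordan}, the same computation gives \eqref{eq:scalar} with $b=e^x$ and $c=1/8$. The orbit of $(0,6,-6/n)$ has first coordinate $3(n+1)$ at time $n$, and is at $(0,-6-6/n,-6/n)$ at time $2n+1$. These segments have ends in a fixed compact set, while the right side of \eqref{eq:telescope} exceeds $(e^3/8)^n$. So there is no locally bounded solution.

Replace the last component of \eqref{eq:jordan} by $v-e^xu^2$, and take $X=\{u=0\}$ and $E^+=0$. Then any neighbourhood of $X$ is a locally invariant manifold of type $-$, and it is the foliation which fails. Indeed, the $v$-component of an invariant $C^2$ retraction would be $v-su^2+o(u^2)$, with $s$ continuous on $X$ and $s=e^x+\frac14\,s\circ g$. The same orbits rule this out.

For \eqref{eq:loss}, gradient descent is
\[
(x,u,v)\mapsto\big(x+1+\tfrac12a'u^2-b'u^2v,\;au-2buv,\;-2v-bu^2\big).
\]
If $a$ has no zeros, the triple is convex and Theorem \ref{thm:manifolds} applies. Now let $a$ vanish exactly at the points $i+1/i$, for integers $i\geq2$. A $C^2$ invariant graph $v=s(x)u^2+o(u^2)$ has $s$ continuous and satisfies $2s(x)+a(x)^2s(x+1)=-b(x)$. This expresses $s(1/i)$ as a linear combination of $b(1/i),\dots,b(i+1/i)$ in which the last coefficient is non-zero. Let $b$ be a sum of bumps, the $i$th supported in $(i,i+1)$ and non-zero at $i+1/i$. Choosing their heights successively forces $|s(1/i)|\geq i$, which contradicts continuity at $0$.

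\section{Technical lemmas}\label{sec:technical}

The first lemma is a form of Fenichel's uniformity lemma \cite{fenichel71}.

\begin{lemma}\label{lem:uniformity}
Let $G_n\geq0$ be continuous functions on the domains of the iterates of $h:Y\to X$, with $G_{n+n'}\leq G_n\cdot(G_{n'}\circ h^n)$. If $G_n$ decays, then for each compact $K\subset Y$ there are $C$ and $\lambda<1$ such that $G_n(x)\leq C\lambda^n$ whenever $x,\dots,h^{n-1}(x)\in K$.
\end{lemma}

\begin{proof}
The compact sets $K_j:=\{x:h^i(x)\in K\text{ for }|i|\leq j\}$ decrease to a compact, possibly empty set $\Lambda$ with $h(\Lambda)=\Lambda$. Choose $n_0$ with $G_{n_0}<1/2$ on $\Lambda$. The same inequality then holds on some $K_j$. All but $2j$ points of an orbit segment in $K$ lie in $K_j$. Cut the middle of the segment into blocks of length $n_0$, and bound each of the at most $2j+n_0$ remaining steps by $\max\{1,\sup_KG_1\}$.
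\end{proof}

The remaining lemmas realise prescribed normal derivatives without loss of smoothness.

\begin{lemma}\label{lem:jet}
Let $X$ be a closed $C^r$ submanifold of a $C^r$ manifold $P$, let $V\subset P\times\RB^m$ be a $C^r$ subbundle, and let $1\leq i\leq r$. Every $C^{r-i}$ section $u$ of $\mathrm{Sym}^i(\T P/\T X)^*\otimes V$ over $X$ equals $\D^i\tau|_X$ for some $C^r$ section $\tau$ of $V$ which is $(i-1)$-flat on $X$.
\end{lemma}

\begin{proof}
Using a partition of unity and the projection onto $V$, we may work with scalar functions in coordinates $(x,y)$ in which $X=\{y=0\}$. Let $u_J$, $|J|=i$, be the components of $u$. For multi-indices with $|I|+|J|\leq r$, prescribe $\partial_x^I\partial_y^J\tau$ on $X$ to be $\partial_x^Iu_J$ if $|J|=i$, and zero otherwise. Whitney's theorem \cite{whitney} says that continuous data on a closed set form the $r$-jet of a $C^r$ function, provided that each datum of order $j$ satisfies Taylor's formula between points $p,p'$ of the set with remainder $o(|p-p'|^{r-j})$, locally uniformly. Two points of $X$ differ only in $x$, so this condition is Taylor's formula for the $C^{r-i}$ functions $u_J$.
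\end{proof}

\begin{lemma}\label{lem:tube}
Let $X\subset M$ be an embedded $C^r$ submanifold, and let $E\subset\T M_X$ be a $C^{r-1}$ subbundle with $E\cap\T X=0$. There are a $C^r$ vector bundle $\EC\to X$ and a $C^r$ embedding into $M$ of a neighbourhood of its zero section, which is the identity on $X$ and whose derivative carries each $\EC_x$ onto $E_x$.
\end{lemma}

\begin{proof}
Choose a $C^r$ bundle $\EC$ and a $C^{r-1}$ isomorphism $u:\EC\to E$. Embed $M$ in $\RB^m$, with tubular retraction $\mathrm{ret}$. Lemma \ref{lem:jet}, with $i=1$, gives a $C^r$ map $\tau:\EC\to\RB^m$ which vanishes on the zero section and has fibre derivative $u$ there. The map $y_x\mapsto\mathrm{ret}(x+\tau(y_x))$ is the identity on $X$ and an immersion along $X$, so it is an embedding near $X$.
\end{proof}

\section*{Declaration of AI assistance}

The question, results, proofs and text of this paper were produced by an AI system. They have not been checked by a human referee.

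\end{document}
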